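# The Price of Differentiability in Nonlinear Constraint Enforcement

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hard-constrained neural network should be differentiable and feasible on every input. For nonconvex constraints, the guarantee of HardNet++ rests on a global Polyak–Łojasiewicz (PŁ) condition, which a single circular obstacle already violates. We determine what the two requirements cost without this condition. A model with $h$ heads computes $h$ continuous candidates and returns the least infeasible one, so a differentiable model has one head. We first show that differentiability can be uncomputably expensive. There are polynomial constraints, with two input angles and no spurious local minima, for which a smooth feasible policy exists and two heads of linear size are exactly feasible. Yet no computable function of the problem size bounds the smallest one-head model, even with arbitrary real weights and unrolled or implicit layers. We then find the exact number of heads needed in the worst case. If the inputs have dimension $p$ and the saddles of the violation have index at least $k$, then $\lfloor p/k\rfloor+1$ copies of an augmented HardNet++ layer reach tolerance $\delta$ on all inputs in $O(\log(1/\delta))$ iterations. With fewer heads, feasibility can be impossible at any size.

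## I. INTRODUCTION

Neural networks increasingly replace numerical solvers in control, power systems and simulation. Their outputs must obey physical and safety constraints, including on inputs never seen in training. Hard-constrained networks pursue this by appending a correction layer. The layer is made differentiable so that training can account for it.

HardNet [2] corrects affine constraints in closed form. For nonlinear constraints, DC3 [3], ENFORCE [4], FSNet [5] and SnareNet [6] unroll iterative methods. HardNet++, introduced by Goertzen, Alim, Min and Azizan [1], treats equalities and inequalities together through damped linearizations. Its violation decays exponentially under a global PŁ condition, and later work adds constraint screening and approximation guarantees [7]. The PŁ condition is restrictive, however. It makes gradient flow contract the output space onto the feasible set (see [8] for the smooth theory), which is impossible for the exterior of an ellipse.

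Topology is known to obstruct continuous output layers [9], [10], and discrete selection has been used for unions of polyhedra [11]. Two quantitative questions remain. When a smooth feasible policy exists, universal approximation provides a differentiable network that is nearly feasible everywhere, but how large must it be? And if differentiability must be given up, how little of it has to go?

We answer both questions. The contributions are:

1. **An uncomputable separation** (Theorem 3, Corollary 1). On constraints without spurious local minima, two heads of linear size are exactly feasible, while the smallest one-head model exists but has no computable size bound. An explicit family requires exponential size.
2. **A guarantee on all inputs beyond PŁ** (Theorem 1). A layer with $\lfloor p/k\rfloor+1$ heads enforces equalities and inequalities at an exponential rate, using only local derivatives.
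3. **Optimality of the head count** (Theorem 2), for every $p$ and $k$ and against all continuous architectures.

Several ingredients have precedents. Counting continuous branches goes back to Schwarz [12], and entered algorithms and robotics through Smale [13] and Farber [14]. Schwarz showed that a fibration with $(k-2)$-connected fibers over a $p$-dimensional base is covered by $\lfloor p/k\rfloor+1$ local sections. Theorem 1 is an efficient counterpart that needs no fibration. It builds on randomized saddle escape [15], residual-scaled damping [16] and the averaging idea of Federer and Fleming [17].

The closest predecessor of Theorem 3 is the reduction of Hilbert's tenth problem to extension problems by Čadek et al. [18]. Nabutovsky [19] derived uncomputable geometric bounds from undecidability. We realize such an encoding in small, well-conditioned constraints, and we convert it into a size bound by counting oscillations, as in [20].

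## II. PROBLEM FORMULATION

The input $x$ ranges over a compact subset $X$ of a Euclidean space. An output $y\in\mathbb R^n$ is feasible if
$$b^l_x\le c_x(y)\le b^u_x,\qquad c_x:\mathbb R^n\to\mathbb R^m .\tag{1}$$
Bounds may be equal or infinite. As in [1], the residual is
$$r_x(y)=c_x(y)-\operatorname{clip}\big(c_x(y),b_x^l,b_x^u\big).$$
Thus $\|r_x(y)\|$ is the distance from $c_x(y)$ to the box of bounds. We write $J$ for the Jacobian of $c_x$ and usually omit $x$. Norms are Euclidean or the induced operator norms.

An **$h$-head model** consists of continuous maps $f_1,\dots,f_h:X\to\mathbb R^n$ and returns the candidate with the smallest residual norm. It is **$\delta$-feasible** if
$$\min_j\|r_x(f_j(x))\|\le\delta\quad\text{for every }x\in X .$$
A continuous network followed by a continuous correction layer is a one-head model.

A correction layer acts on pairs $(x,\hat y)$, where $\hat y$ is the raw network output. Distances between pairs are measured by $\|x-x'\|+\|\hat y-\hat y'\|$. A compact set $Z$ of pairs has **dimension at most $p$**, for an integer $p\geq1$, if the following holds for some $C_Z\ge1$: for each $\ell\in(0,1]$, at most $(C_Z/\ell)^p$ balls of radius $\ell$ centered in $Z$ cover it.

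The main example is the graph of a Lipschitz network over a $p$-dimensional box or compact manifold. We fix a positive number $R_0\ge\max_Z\|r\|$.

## III. CONSTRAINED LEARNING METHODOLOGY

### A. Constraint Enforcement via Continuous Curvature Steps

The layer uses constants $L,\gamma,\kappa,k$, specified in Section IV, and a threshold $\zeta>0$. Set
$$R_t=(1-\kappa)^{t/2}R_0,\qquad \varepsilon_t=5LR_t,\qquad \alpha_t=\frac{\gamma}{40L}\sqrt{R_t/L}.$$
Let $T$ be the first index with $R_T\le\delta$, where $0<\delta<R_0$.

Starting from $y_0=\hat y$, iteration $t$ first computes the HardNet++ step
$$d_t=-J^\top(JJ^\top+\varepsilon_tI)^{-1}r ,\tag{2}$$
with all quantities evaluated at $y_t$. This step vanishes at a saddle of the violation. To move on, we use
$$H=J^\top J+W,\qquad W=\sum_i r_i\nabla^2c_i .$$
Apply $\varphi(s)=\operatorname{clip}(-4s-1,0,1)$ to the eigenvalues of $H/(\gamma R_t)$, and call the resulting matrix $N_t$. Let $w_t\in[0,1]$ be the $k$-th largest eigenvalue of $N_t$. The update is
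$$
\begin{aligned}
g_t&=J^\top r+Hd_t, & v_t&=N_t\Big(\xi_t-\frac{2\alpha_t}{\kappa R_t^2}\,g_t\Big),\\
e_t&=\alpha_tP_{w_t}(v_t/\zeta), & y_{t+1}&=y_t+d_t+e_t .
\end{aligned}\tag{3}
$$
Here $P_w$ is the projection onto the ball of radius $w$ about the origin. The seeds $\xi_t$ are independent and uniform in the unit ball. They are drawn once and shared by all inputs.

An ordinary negative-curvature step chooses an eigenvector and a sign, and both choices are discontinuous. In (3), the filter $N_t$ replaces the first choice and the term in $g_t$ replaces the second.

### B. Characterization via the Modified Residual

Theorem 1 of [1] interprets HardNet++ through the modified residual $c(y)-\operatorname{clip}(c(y_t),b^l,b^u)$, which retains the satisfied constraints. Since the clipped vector lies in the box,
$$\|r(y)\|\le\|c(y)-\operatorname{clip}(c(y_t),b^l,b^u)\|,\tag{4}$$
with equality at $y_t$. The matrix $H$ is the Hessian at $y_t$ of half the square of the right side. It varies continuously with $y_t$, whereas the Hessian of $\frac12\|r\|^2$ jumps at constraint boundaries. Retaining the satisfied constraints is therefore what permits a continuous second-order step.

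### C. Learning with Several Heads

The heads share one network and differ only in their seeds. Under Assumption 1 below, each head is locally Lipschitz and can be trained by backpropagation. The final comparison of residuals is the only discontinuous operation.

At a feasible point, $d_t=0$ and $N_t=0$, so every head fixes it. By continuity, each head preserves universal approximation of continuous feasible targets.

## IV. CONVERGENCE GUARANTEES

**Assumption 1** (Smoothness). The maps $r$, $J$ and $D^2c$ are locally Lipschitz in $(x,y)$. Within distance $\sqrt{R_0/L}$ of any $y$ with $\|r_x(y)\|\le R_0$, the second derivative $D^2c_x$ has norm at most $L$ and is $L^{3/2}R_0^{-1/2}$-Lipschitz in $y$.

Bounded second and third derivatives give the latter condition once $L$ is large enough.

**Assumption 2** (Index $k$). There are $\mu,G>0$ and $0<\gamma\le L$ such that, whenever $0<\|r\|\le R_0$, at least one of the following holds:

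- (a) $\|J\|\le G$ and $\|J^\top r\|^2\ge\mu\|r\|^2$;
- (b) $H$ has at least $k$ eigenvalues that are at most $-\gamma\|r\|$.

The PŁ and Lipschitz assumptions of [1] require (a) everywhere. Alternative (b) admits saddles with $k$ escape directions, such as the center of a spherical obstacle in $\mathbb R^k$. Spurious local minima remain excluded.

Assumption 2 persists when $k$ is lowered, so we take $k\le p+1$. We set
$$\kappa=\min\Big\{\frac{\gamma^3}{25600L^3},\ \frac{\mu}{16(G^2+5LR_0)}\Big\},$$
omitting the second term if (b) always holds.

Lemma 1 shows that an iteration can fail only when $v_t$ is very short.

**Lemma 1.** Suppose $\|r(y_t)\|\le R_t$, and either $w_t<1$ or $\|v_t\|\ge\zeta$. Then
$$\|r(y_{t+1})\|\le R_{t+1},\qquad \|y_{t+1}-y_t\|\le\tfrac14\sqrt{R_t/L}.$$

*Proof.* Measure $c$ in units of $R_t$ and $y$ in units of $\sqrt{R_t/L}$, and drop the index $t$. Then $\|r\|\le1$ and $\|W\|\le1$. Within unit distance, $D^2c$ is bounded by 1 and is 1-Lipschitz. The parameters become $\varepsilon=5$ and $\alpha=\chi/40$, where $\chi=\gamma/L\le1$.

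Put $a=\|e\|\le\alpha$ and $b=\|d\|$. By (2),
$$\Delta:=\|Jd\|^2+5b^2=-r^\top Jd\le\|Jd\| .$$
Hence $\Delta\le1$ and $b^2\le1/20$. The step $s=d+e$ therefore has norm at most $1/4$.

The vector $e$ is a nonnegative multiple of $N(\xi-2\alpha g/\kappa)$, and $N\succeq0$. Thus $e^\top(\xi-2\alpha g/\kappa)\ge0$, which gives $2g^\top e\le\kappa$. Since $e$ lies in the range of $N$,
$$e^\top He\le-\chi a^2/4,\qquad \|Je\|^2=e^\top He-e^\top We\le a^2 .$$

By (4) and Taylor's theorem,
$$\|r(y+s)\|^2\le\|r\|^2+2r^\top Js+s^\top Hs+E,$$
$$E=\tfrac13\|s\|^3+\|Js\|\,\|s\|^2+\tfrac14\|s\|^4 .$$
The quadratic part satisfies
$$
\begin{aligned}
2r^\top Js+s^\top Hs&=2r^\top Jd+d^\top Hd+2g^\top e+e^\top He\\
&\le-\Delta-4b^2+\kappa-\chi a^2/4 .
\end{aligned}
$$
For the remainder, use $\frac13\|s\|^3+\frac14\|s\|^4\le2a^3+2b^3$ and $2\sqrt\Delta\,a^2\le\Delta/2+2a^4$ to obtain
$$
\begin{aligned}
E&\le2a^3+2b^3+(\sqrt\Delta+a)(2a^2+2b^2)\\
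&\le\Delta/2+4b^2+5a^3 .
\end{aligned}
$$
As $5a^3\le\chi a^2/8$, it follows that
$$\|r(y+s)\|^2\le\|r\|^2+\kappa-\Delta/2-\chi a^2/8 .\tag{5}$$

It remains to bound the right side by $1-\kappa$. This is immediate if $\|r\|<1/2$. Suppose that $\|r\|\geq1/2$. Under (a), the identity $\Delta=r^\top J(J^\top J+5I)^{-1}J^\top r$ gives, with the original constants,
$$\Delta\ge\frac{\mu}{4(G^2+5LR_0)}\ge4\kappa .$$
Under (b), we have $w=1$ and hence $\|v\|\ge\zeta$. Then $a=\alpha$, and $\chi a^2/8=\chi^3/12800\ge2\kappa$. In either case (5) gives the claim. ∎

While Lemma 1 applies, the iterates travel at most $\sqrt{R_0/L}/\kappa$. Let $\mathcal B$ be a closed ball containing all points within this distance of the raw outputs in $Z$. Let $K_0\ge1$ be a Lipschitz constant of $d_t,w_t,v_t$ on $X\times\mathcal B$, valid for all $t<T$ and all seeds. Set $K=(2+3\alpha_0)K_0$.

Neither constant depends on $\zeta$. Both can be taken polynomial in $n$, $R_0$, $L$, $1/\gamma$, $1/\kappa$, $1/\delta$ and the bounds and Lipschitz constants of $r,J,H$ on $X\times\mathcal B$. This follows from the resolvent identity, Weyl's inequality, and the bound $\|\varphi(A)-\varphi(B)\|_F\le4\|A-B\|_F$ for symmetric matrices [21, Ch. VII].

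Define the margins of a run by
$$\rho_t=\min\{1,\|v_t\|/w_t\},\qquad M_t=\prod_{j<t}\rho_j ,$$
with $\rho_t=1$ when $w_t=0$. Lemma 2 shows that the product $M_T$ certifies a whole neighborhood of starting points.

**Lemma 2.** Suppose the run from a point of $Z$ has $M_T\ge4\zeta$. Then every run with the same seeds, started in $Z$ within distance $\zeta K^{-T}$, satisfies $\|r(y'_t)\|\le R_t$ for all $t\le T$.

*Proof.* Every $\rho_t$ is at least $4\zeta$, so Lemma 1 applies throughout the first run. For $w>0$ we have $P_w(v/\zeta)=wv/\max\{\|v\|,\zeta w\}$. Consequently,
$$\|P_{w_t}(v_t/\zeta)-P_{w'_t}(v'_t/\zeta)\|\le|w_t-w'_t|+2\|v_t-v'_t\|/\rho_t ,$$
which also holds if $w_t=0$.

Let $D_t=\|x-x'\|+\|y_t-y'_t\|$. Assume inductively that Lemma 1 applied to the second run before step $t<T$, so both runs have stayed in $\mathcal B$. The last display gives $D_{j+1}\le KD_j/\rho_j$ for $j<t$. Hence $D_t\le K^tD_0/M_t$, and
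$$K_0D_t\le\zeta/M_t=\zeta\rho_t/M_{t+1}\le\rho_t/4 .$$
If $w'_t=1$, then $w_t\ge3/4$ and $\|v_t\|\ge3\rho_t/4$. Therefore $\|v'_t\|\ge\rho_t/2\ge\zeta$. Lemma 1 thus applies at step $t$ as well. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold, let $Z$ have dimension at most $p$, and use
$$h=\lfloor p/k\rfloor+1$$
heads with independent seeds. For $0<\beta<1$, put $\Lambda=2hk(2\sqrt n)^k$ and choose
$$0<\zeta\le\tfrac14\beta^2\,(4C_ZK^T)^{-2p}\Lambda^{-2hT}.\tag{6}$$
With probability at least $1-\beta$, for **every** $(x,\hat y)\in Z$ some head satisfies
$$\|r_x(y_t)\|\le(1-\kappa)^{t/2}R_0\qquad(0\le t\le T).$$
In particular, tolerance $\delta$ is reached after $T\le\lceil2\kappa^{-1}\log(R_0/\delta)\rceil$ iterations.

*Proof.* Fix a starting point and a head, and condition on the seeds before step $t$. Let $\Pi$ project onto $k$ leading eigenvectors of $N_t$. Then
$$\|v_t\|\ge w_t\|\Pi\xi_t-\bar v\|$$
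for a vector $\bar v$ determined by the past.

The density of $\Pi\xi_t$ is at most the ratio of the volumes of the unit balls in dimensions $n-k$ and $n$. This ratio is at most $n^{k/2}$. Hence, for all $\tau>0$,
$$\Pr(\rho_t\le\tau\mid\text{past})\le(2\sqrt n\,\tau)^k .$$
Take $a=k-1/(2h)$. Integrating the tail gives
$$\mathbb E[\rho_t^{-a}\mid\text{past}]\le\frac{k}{k-a}(2\sqrt n)^a\le\Lambda .$$
It follows that $\mathbb E M_T^{-a}\le\Lambda^T$, and by Markov's inequality,
$$\Pr(M_T<4\zeta)\le(4\zeta)^a\Lambda^T .\tag{7}$$

The heads are independent, and $ha=hk-\frac12\ge p+\frac12$. The probability that all of them have $M_T<4\zeta$ is therefore at most $(4\zeta)^{p+1/2}\Lambda^{hT}$.

Cover $Z$ by at most $(C_ZK^T/\zeta)^p$ balls of radius $\zeta K^{-T}$. The probability that all heads have $M_T<4\zeta$ at some center is at most
$$(4\zeta)^{1/2}(4C_ZK^T)^p\Lambda^{hT}\le\beta .$$
Outside this event, Lemma 2 provides a successful head on each ball. ∎

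The iteration count has no explicit dependence on $p$, $n$ or the network's Lipschitz constant. Since $hk\le2p+1$, a threshold satisfying (6) needs only
$$O\big(pT\log(2npK)+p\log C_Z+\log(1/\beta)\big)$$
bits. The Lipschitz constant of a head, however, is bounded only by the exponential of a polynomial.

When $Z$ is the graph of a network, the seeds must be independent of its weights. Alternatively, take $Z$ to be the product of $X$ with a ball of raw outputs. This adds $n$ to the dimension, and one draw then serves all weights whose raw outputs lie in that ball.

## V. LOWER BOUNDS

### A. The Number of Heads Is Optimal

**Theorem 2.** For all $p,k\ge1$, there is a single quadratic inequality, with inputs on a compact $p$-dimensional manifold, that satisfies Assumptions 1 and 2 with index $k$ and has the following property. Every model with at most $\lfloor p/k\rfloor$ heads has an input at which all heads have residual norm 1.

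*Proof.* The inputs are the matrices $x=\omega\omega^\top$ with $\omega$ a unit vector in $\mathbb R^{p+1}$. The output is $Y\in\mathbb R^{k\times(p+1)}$, and the constraint is
$$\operatorname{tr}(YxY^\top)=\|Y\omega\|^2\ge1 .$$
Assumption 1 holds with $L=2$. If $1/4\le\|Y\omega\|^2<1$, then (a) holds with $\mu=1$ and $G=2$. If $\|Y\omega\|^2<1/4$, then $|r|>3/4$. On the $k$-dimensional space $\{v\omega^\top: v\in\mathbb R^k\}$, the eigenvalues of $H$ are then at most $1-2|r|\le-2|r|/3$, which gives (b).

Given heads $Y_1,\dots,Y_h$, the map
$$\omega\mapsto\big(Y_j(\omega\omega^\top)\,\omega\big)_{j\le h}\in\mathbb R^{hk}$$
is continuous and odd on the sphere $S^p$. If $hk\le p$, it has a zero by the Borsuk–Ulam theorem. At that input every residual equals $-1$. ∎

### B. One Head Can Be Uncomputably Large

In Theorem 2 with $k\le p$, no continuous feasible policy exists. We now show that the existence of such a policy does not help.

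A continuous map has **size at most $S$** if its graph is a coordinate projection of a set in $\mathbb R^S$ defined by finitely many equations. Each equation must be a polynomial of degree at most four, with arbitrary real coefficients, in the $S$ unknowns and their exponentials.

This notion is generous to the model. An arithmetic operation, square root, exponential, logarithm, tanh or ReLU costs $O(1)$ unknowns. For example, $v=\max(a,b)$ is expressed by $v=a+s^2=b+t^2$ and $st=0$. Linear solves, symmetric eigendecompositions, unrolled iterations and layers characterized by polynomial optimality conditions are also covered.

We use Khovanskii's bound [22]: a subset of $\mathbb R^S$ defined by such equations has at most $2^{C_0S^2}$ connected components, for an absolute constant $C_0$.

**The constraints.** A *system of size $q$* has integer unknowns $s_1,\dots,s_q$ and at most $q$ equations. One equation is $s_1=1$. Each of the others has the form $s_i+s_j=s_l$ or $s_is_j=s_l$. Every Diophantine equation can be effectively rewritten as such a system.

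The input is a pair of angles, written as unit complex numbers $x=(x_1,x_2)$ on the torus $\mathbb T^2$. For each unknown $s_i$ there are two complex outputs $z_i,z_i'$. We form at most $4q$ pairs $\pi=(a_\pi,b_\pi)$ of monomials:

| Source | Pairs |
|---|---|
| unknown $s_i$ | $(z_i,x_1)$, $(z_i',x_2)$, $(z_iz_i',x_1x_2)$ |
| $s_1=1$ | $(z_1\bar x_1,\ x_2)$ |
| $s_i+s_j=s_l$ | $(z_iz_j\bar z_l,\ x_2)$ |
| $s_is_j=s_l$ | $(x_1z_i',\ z_jz_l')$ |

Each pair receives one more output $u_\pi\in\mathbb R^3$. Define
$$\nu(a,b)=(\operatorname{Im}a,\ \operatorname{Im}b,\ 1+\operatorname{Re}a+\operatorname{Re}b),$$
a map borrowed from the lattice model of [23]. With $\eta=1/(100q)$ and $\nu_\pi=\eta\,\nu(a_\pi,b_\pi)$, the constraints are
$$
\sigma_z:=|z|^2-1=0,\qquad \sigma_\pi:=\|u_\pi\|^2-1=0,\qquad \tau_\pi:=\langle\nu_\pi,u_\pi\rangle=0,\tag{8}
$$
for every complex output $z$ and every pair $\pi$. These are $O(q)$ equalities of degree at most four in $O(q)$ real outputs. Put $\delta_0=\eta/2=1/(200q)$.

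The hairy ball argument will force $a_\pi$ and $b_\pi$ to have parallel winding vectors. The table encodes arithmetic by parallelism, in the manner of von Staudt.

**Theorem 3.** For every system of size $q$, the constraints (8) have the following properties.

1. For each $R_0\ge1$, Assumptions 1 and 2 hold with $k=2$ and with $L,G,1/\mu,1/\gamma$ polynomial in $q$ and $R_0$. Thus two heads correct any Lipschitz network in $\operatorname{poly}(q,R_0)\lceil\log(R_0/\delta)\rceil$ iterations.
2. Some two-head model with $O(q)$ arithmetic, square-root and max operations is exactly feasible.
3. If the system has a solution $s$, there is a smooth, exactly feasible one-head model of size $O(q\log(2\|s\|_\infty))$.
4. Every $\delta_0$-feasible one-head model determines a solution $s$. Its Lipschitz constant is at least $0.99\|s\|_\infty$, and its size is at least $\sqrt{\log_2\|s\|_\infty/C_0}$.

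*Proof.* We begin with two facts about $\nu$. For $|a|=|b|=1$,
$$\|\nu(a,b)\|^2=1+2(1+\operatorname{Re}a)(1+\operatorname{Re}b)\ge1 .$$
The map $\nu/\|\nu\|:\mathbb T^2\to S^2$ has degree $\pm1$. Indeed, the only preimage of $(0,0,-1)$ is $(-1,-1)$, and this point is regular.

Next, suppose $\|r\|\le\delta_0$. Then all complex outputs and all $u_\pi$ have norm within $1/200$ of 1. Let $\nu^0_\pi$ be $\nu(a_\pi,b_\pi)$ evaluated after replacing each complex output by its phase. Each pair has total degree at most three in the outputs, so
$$\|\nu_\pi/\eta-\nu_\pi^0\|\le1.005^3-1<0.02 .$$
Since $|\tau_\pi|/\eta\le1/2$, we obtain
$$\|\nu_\pi\|\ge0.98\eta,\qquad|\cos\angle(\nu_\pi,u_\pi)|\le0.6,\qquad|\cos\angle(\nu^0_\pi,u_\pi)|\le0.6 .\tag{9}$$

*Part 4.* For a continuous map $z:\mathbb T^2\to\mathbb C\setminus\{0\}$, let $[z]\in\mathbb Z^2$ list its winding numbers along the two circles. Winding vectors add under multiplication and change sign under conjugation. Also, $[x_1]=(1,0)$ and $[x_2]=(0,1)$.

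Consider a $\delta_0$-feasible one-head model. The map $\nu_\pi^0/\|\nu_\pi^0\|:\mathbb T^2\to S^2$ has degree $\pm\det([a_\pi],[b_\pi])$. By (9), the component of $u_\pi$ orthogonal to $\nu_\pi^0$ never vanishes. Rotating through this direction deforms the map into its negative, whose degree has the opposite sign. Therefore
$$\det([a_\pi],[b_\pi])=0\quad\text{for every }\pi .\tag{10}$$

For the first row of the table, (10) says that $[z_i]=(s_i,0)$ and $[z_i']=(0,s_i)$ for an integer $s_i$. The next two rows give $s_1=1$ and $s_i+s_j=s_l$. The last row gives
$$\det\big((1,s_i),(s_j,s_l)\big)=s_l-s_is_j=0 .$$
Thus $s$ solves the system.

On the circle $x_2=1$, the output $z_i$ winds $s_i$ times while keeping modulus at least $0.99$. This gives the Lipschitz bound. Moreover, the zero set of $\operatorname{Re}z_i$ on that circle has at least $2|s_i|$ components.

If the model has size $S$, this zero set is a projection of a subset of $\mathbb R^S$ covered by Khovanskii's bound. Projection does not increase the number of components, so $2|s_i|\le2^{C_0S^2}$.

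*Part 3.* Given a solution, set $z_i=x_1^{s_i}$ and $z'_i=x_2^{s_i}$. Then (10) holds, so $a_\pi$ and $b_\pi$ are integer powers of a single monomial in $x$. The image of $\nu_\pi/\|\nu_\pi\|$ is therefore a smooth closed curve, and it misses some antipodal pair $\pm\omega_\pi$. Set
$$u_\pi=\frac{\nu_\pi\times\omega_\pi}{\|\nu_\pi\times\omega_\pi\|}.$$
This model is smooth and feasible. Computing the powers by repeated squaring gives the size bound.

*Part 2.* Set every complex output to 1. Each pair other than that of the equation $s_1=1$ then has an entry equal to 1. For these pairs the third coordinate of $\nu$ is at least 1, and both heads output the normalization of $\nu\times\mathbf e_1$, where $\mathbf e_j$ denotes a coordinate vector.

For the remaining pair, head $j\in\{1,2\}$ outputs
$$\frac{\nu\times\mathbf e_j}{\max\{\|\nu\times\mathbf e_j\|,1/2\}} .$$
We have $\|\nu\times\mathbf e_1\|^2+\|\nu\times\mathbf e_2\|^2\ge\|\nu\|^2\ge1$. At each input, at least one head therefore returns a unit vector and is feasible.

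*Part 1.* Below, $C$ denotes bounds that are polynomial in $q$ and $R_0$. When $\|r\|\le R_0$, each output block has squared norm at most $1+R_0$. The first three derivatives of the constraints are thus bounded by $C$ within unit distance. This gives Assumption 1 and the bound $G$.

Suppose first that $\|r\|\le\delta_0$. The Jacobian is block triangular. Its diagonal blocks are the rows $2z^\top$, with $z$ viewed in $\mathbb R^2$, and the matrices with rows $2u_\pi^\top$ and $\nu_\pi^\top$. By (9), these blocks have right inverses bounded by $C$. Only the $\tau_\pi$ rows couple different blocks, and they couple $u_\pi$ only to complex outputs. Hence $J$ has a right inverse bounded by $C$, and (a) holds.

Now suppose that $\|r\|>\delta_0$, and let $\theta\le1$ be a sufficiently small inverse polynomial. If $\|J^\top r\|\ge\theta^3$, then (a) holds with $\mu=\theta^6/R_0^2$. Otherwise, the $u_\pi$ components of $J^\top r$ give
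$$\|\tau_\pi\nu_\pi+2\sigma_\pi u_\pi\|<\theta^3\quad\text{for every }\pi .\tag{11}$$
There are two cases.

- **Some $\sigma_\pi\le-\theta^2$.** The $u_\pi$ block of $H$ is $\nu_\pi\nu_\pi^\top+4u_\pi u_\pi^\top+2\sigma_\pi I$. For a unit vector $v\perp\nu_\pi$, inequality (11) gives $2|\langle u_\pi,v\rangle|\le\theta$. The block is thus at most $-\theta^2$ on a space of dimension at least two.

- **All $\sigma_\pi>-\theta^2$.** Pairing (11) with $u_\pi$ gives $\tau_\pi^2+2\sigma_\pi\|u_\pi\|^2\le C\theta^3$. Hence $|\tau_\pi|,|\sigma_\pi|\le C\theta$. The $z$ component of $J^\top r$ is $2\sigma_zz+\sum_\pi\tau_\pi\nabla_z\tau_\pi$, so $|\sigma_z||z|\le C\theta$ for every complex output.

  For small $\theta$, all output blocks therefore have norm at most 2. This implies $\|\nabla_z\tau_\pi\|\le24\eta$. Since $\|r\|>\delta_0$, some $|\sigma_z|$ is at least $1/C$, and for that output $|z|\le1/4$. Its $2\times2$ block of $H$ is
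  $$4zz^\top+2\sigma_zI+\sum_\pi\big(\nabla_z\tau_\pi\nabla_z\tau_\pi^\top+\tau_\pi\nabla_z^2\tau_\pi\big).$$
  Its eigenvalues are at most $\frac14-\frac{15}{8}+4q(24\eta)^2+C\theta\le-1$.

In both cases (b) holds with $k=2$ and $\gamma=\theta^2/R_0$. Theorem 1 with $p=2$ gives the iteration bound. ∎

**Corollary 1.** Among instances of (8) that have a smooth feasible policy:

1. there is an explicit family on which every $\delta_0$-feasible one-head model has size $\Omega(2^{q/2})$ and Lipschitz constant at least $0.99\cdot2^{2^{q-2}}$;
2. no computable function of $q$ bounds the least size, or the least Lipschitz constant, of a $\delta_0$-feasible one-head model.

Moreover, it is undecidable whether a given instance of (8) has a $\delta_0$-feasible one-head model.

*Proof.* For the first claim, use $s_1=1$, $s_2=s_1+s_1$ and $s_{i+1}=s_i^2$ for $i\ge2$. The unique solution has $s_q=2^{2^{q-2}}$.

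Matiyasevich's theorem [24] states that solvability of Diophantine equations over the integers is undecidable. By parts 3 and 4 of Theorem 3, solvability is equivalent to the existence of a $\delta_0$-feasible one-head model.

A computable bound on size or Lipschitz constant would give, by part 4, a computable bound on some solution of every solvable system. Exhaustive search would then decide solvability. ∎

The Lipschitz bound applies to every architecture, including those with periodic activations. Both bounds concern feasibility on all inputs. By (7), a single small head can succeed on most inputs, so sampled tests need not reveal the failure.

## VI. VALIDATION ON QUADRATIC CONSTRAINTS

Nonconvex quadratic constraints are a standard benchmark for correction layers [5], [6]. Consider
$$c_{x,i}(y)=\tfrac12y^\top A_iy+a_i(x)^\top y ,$$
where the $A_i$ are symmetric and the linear terms and finite bounds are Lipschitz in $x$. Write $A(\lambda)=\sum_i\lambda_iA_i$.

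**Proposition 1.** Suppose that for every unit vector $\lambda$, the matrix $A(\lambda)$ has at least $m+k$ eigenvalues that are at most $-\gamma$. Then Assumption 1 holds with $L=\max_{\|\lambda\|=1}\|A(\lambda)\|$, and Assumption 2(b) holds at every infeasible point.

*Proof.* Here $W=A(r)$. The span of the corresponding eigenvectors of $W$ meets $\ker J$ in dimension at least $k$. On this intersection, $v^\top Hv=v^\top Wv\le-\gamma\|r\|\|v\|^2$. ∎

No constraint qualification is needed, and the feasible set may be singular.

**Corollary 2.** Let $m\le n/10$, and let $X$ be a box of dimension at most $n/10$. Draw the $A_i$ independently from the Gaussian orthogonal ensemble with off-diagonal variance $1/n$. With probability tending to one as $n\to\infty$, Theorem 1 applies with an absolute constant $\kappa$. At most four heads then suffice for all inputs and all raw outputs in any prescribed ball.

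*Proof.* For each unit $\lambda$, the matrix $A(\lambda)$ belongs to the same ensemble. The Gaussian tail bound for its norm and a net in $\lambda$ give $L=O(1)$ with probability tending to one.

The semicircle law assigns mass greater than $0.46$ to $(-\infty,-0.1)$. Averages of a fixed Lipschitz function over the eigenvalues deviate from their mean by a fixed amount with probability $e^{-\Omega(n^2)}$ [25]. Thus, apart from an event of this probability, a fixed $A(\lambda)$ has at least $0.4n$ eigenvalues below $-0.1$.

A net of $e^{O(n)}$ points and Weyl's inequality extend this to every unit $\lambda$, with threshold $-0.05$. Proposition 1 gives $k\ge0.3n$. The set of pairs has dimension at most $1.1n$, so $h\le4$. ∎

## VII. CONCLUSION

We have quantified the cost of requiring a constraint layer to be both differentiable and feasible on all inputs. Even without spurious local minima, and even when a smooth feasible policy exists, this cost can exceed every computable bound. On the same instances, one comparison between two continuous heads removes it. For saddles of index at least $k$ and inputs of dimension $p$, the worst-case number of heads is exactly $\lfloor p/k\rfloor+1$, and an augmented HardNet++ layer attains it at an exponential rate.

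The results are theoretical, and the constants are not optimized. The convergence guarantee does not cover spurious local minima, and we have not verified Assumption 2 for the input-bounded unicycle problem of [1]. Future work could identify control problems that satisfy it and reduce the worst-case sensitivity of the heads.
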